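# DEPTH CAPS USABLE PRECISION: TIGHT BOUNDS FOR CONNECTIVITY AND COLOR COUNTING IN POLYNOMIAL-PRECISION GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With exact multiplication, a recurrent GNN can write a complete code for a fixed number of color-refinement rounds in $O(\log n)$ recurrences, using polynomially many bits. We determine how far such long registers help in answering several yes/no questions. Consider deterministic GNNs with neighbor and global sums and with constant-depth, polynomial-size cells over affine, ReLU, product, reciprocal, and threshold gates. Let the width $d$ range from a large constant to $n$, and the precision $b$ from a large multiple of $\log n$ to any polynomial in $n$. Given vertex identifiers, connectivity, bipartiteness, and acyclicity each take
$$\tilde\Theta\big((n/d)^{1/3}+(n/(db))^{1/2}\big)$$
rounds. The parity of the number of one-round colors takes $\tilde\Theta((n/d)^{1/2}+n/(db))$ rounds. Recurrent ReLU cells attain both bounds. On these tasks, therefore, neither multiplication nor precision beyond the number of rounds saves more than a polylogarithmic factor. The lower bounds come from a general sign-rank theorem whose dependence on $b$ is only logarithmic. With arbitrary real weights, unlimited precision, and no output margin, a fixed cell still needs $\Omega((n/\log n)^{1/4})$ rounds for connectivity and $\Omega((n/\log n)^{1/3})$ for color parity. All results are worst-case, and they do not cover randomized networks.

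## 1 INTRODUCTION

Recurrent sum-aggregation GNNs can compute every computable vertex function that is invariant under color refinement, provided they know the graph order (Rosenbluth & Grohe, 2026). The number of recurrences they need depends sharply on their gates. Anonymous (2027) proves that a fixed rational ReLU cell needs $\Omega(n^2/\log n)$ recurrences to output a complete two-round color code, while a cell with multiplication needs only $\Theta(\log n)$. The reason is register growth. After $T$ recurrences a ReLU register holds $O(T\log n)$ bits, whereas products can double its length in every step.

We ask whether a network can also use these long registers to reach a decision. Two standard arguments give no answer. Counting outputs proves nothing about a one-bit output. Counting communicated bits proves nothing once a single register can hold the whole graph.

We give tight answers for four basic tasks, at every width and every polynomial precision. In each case a $b$-bit coordinate in a $T$-round network is worth about $\min\{b,T\}$ bits. Up to polylogarithmic factors, connectivity is decidable exactly when
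$$d\,T^2\min\{b,T\}\ge n,$$
and the parity of the number of one-round colors is decidable exactly when $d\,T\min\{b,T\}\ge n$. The second task is a function of the code that multiplication writes in $O(\log n)$ recurrences. Obtaining this one bit thus takes exponentially longer than writing the entire code.

**Table 1:** Rounds at sufficiently large constant width, with a global sum. The last column concerns one fixed cell with arbitrary real weights.

| Task | $b=\Theta(\log n)$ | $\sqrt n\le b\le n^{O(1)}$ | Unlimited precision |
|---|---|---|---|
| Connectivity, bipartiteness, acyclicity (with identifiers) | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/3})$ | $\tilde\Omega(n^{1/4})$ to $\tilde O(n^{1/3})$ |
| Parity of the number of one-round colors | $\tilde\Theta(n)$ | $\tilde\Theta(n^{1/2})$ | $\tilde\Omega(n^{1/3})$ to $\tilde O(n^{1/2})$ |

The lower bound measures a message by its algebraic degree. After each ReLU is replaced by a rational approximation, two distant parts of the graph interact through $O(dT)$ polynomial messages. A coefficient identity shows that any polynomial in such a transcript defines a matrix of low rank, however many digits the messages have.

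The upper bound uses the vertices as parallel decoders. The network first spends about $T$ rounds broadcasting packed words. Each vertex keeps the one word it needs and spends about $T$ more rounds unpacking it. One channel thus delivers about $T^2$ usable bits.

Our contributions are as follows.

- We bound the logarithm of the sign-rank of a network's answers across a bottleneck by $O(dT^2\log(nb))$, for constant-depth, polynomial-size cells and $T\le n$ (Theorem 1).
- We derive lower bounds for the four tasks. They remain polynomial for arbitrary real weights with no precision or margin assumption (Theorem 2).
- We match the polynomial-precision bounds with one ReLU cell for each task and width (Theorem 3 and Corollary 2).

## 2 SETTING AND CLOSEST PRIOR WORK

**Networks.** Graphs are finite and simple, with $n$ vertices, and $n$ is sufficiently large. A network of *width* $d$ with $T\ge1$ rounds computes states $h_v^t\in\mathbb R^d$ by
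$$h_v^{t}=F_t\Big(h_v^{t-1},\ \sum_{u\in N(v)}h_u^{t-1},\ \sum_{u\in V}h_u^{t-1}\Big),\qquad t=1,\dots,T.$$
Each initial state is a vector of $O(\log n)$-bit integers that does not depend on the edges. It contains $n$ and, when identifiers are available, the identifier of $v$. Identifiers are an arbitrary bijection from $V$ to $\{1,\dots,n\}$.

Each *cell* $F_t$ is a circuit of depth at most $\lambda$ and size at most $S$, where $S\ge\max\{2,d,\lambda\}$ and $\lambda\ge1$. Size counts gates and wires. The gates are affine maps with real weights, binary products, ReLU, the threshold $\mathbf 1[z>0]$, and the reciprocal $1/z$, which must never receive zero. A *ReLU cell* has only affine and ReLU gates. In our lower bounds the cells may depend on $t$ and $n$. Our constructions repeat one cell.

A network *decides* a property if the first coordinate of every $h_v^T$ is positive on yes-instances and nonpositive on no-instances. We call this coordinate the *answer*. A sum readout followed by an MLP costs one more round.

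**Precision and range.** The *values* of a run are its states, aggregates, and gate outputs. Arithmetic is exact, and we always take $b\ge\log_2 n$.

- A network has *precision* $b$ if all weights and values lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$.
- It has *range* $b$ if all weights and values lie in $[-2^b,2^b]$, and every positive threshold input and positive answer is at least $2^{-b}$.

Precision $b$ implies range $b$. Range does not limit the number of digits. For fixed $k$, the $k$-round color encoder of Anonymous (2027, Theorem 6) has precision $n^{O(1)}$.

**Tasks.** The tasks $\mathrm{Conn}$, $\mathrm{Bip}$, and $\mathrm{Acyc}$ ask whether a graph with identifiers is connected, bipartite, or acyclic. The task $\mathrm{Colors}$ asks whether one round of color refinement produces an odd number of colors, that is, whether the number of distinct degrees is odd. Our bounds for $\mathrm{Colors}$ hold both with and without identifiers. Tildes hide factors $(\log n)^{O(1)}$.

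**Sign-rank.** The sign-rank $\operatorname{sr}(A)$ of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs. We use three published results.

- **(F)** The matrix $((-1)^{\langle x,y\rangle})_{x,y\in\{0,1\}^K}$ has sign-rank at least $2^{K/2}$ (Forster, 2002).
- **(N)** For $k\ge5$, some rational function of degree at most $k+1$ with no real pole is within $3e^{-\sqrt k}$ of $|z|$ on $[-1,1]$ (Newman, 1964).
- **(BR)** Consider finitely many weak inequalities between integer polynomials in $p$ variables, with degree at most $\Delta\ge2$ and $\tau$-bit coefficients. If they have a real solution, they have one of norm at most $2^{\tau\Delta^{O(p)}}$ (Basu & Roy, 2010, Theorem 4 and Remark 1).

**Relation to prior work.** Our starting point is Anonymous (2027). Its lower bounds rest on the number of separated outputs or on locality. We keep its update rule, allow more gates, and study one-bit outputs.

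Loukas (2020) transfers the distributed lower bounds of Das Sarma et al. (2012) to GNNs. For connectivity verification this gives $dT^2=\tilde\Omega(n)$ at logarithmic precision. That argument allows arbitrary update functions, but it weakens in proportion to the precision and is void at $b=n$. We use the same long-path bottleneck, with a global sum in place of a low-diameter host graph. Our cycle gadgets follow the idea of the inner-product reductions of Elkin et al. (2014).

Several lower bounds tolerate exact reals. Vardi et al. (2021) use real communication complexity for piecewise-linear networks. Their protocol pays for every neuron, so it gives nothing for a cell copied at $n$ vertices. Kozachinskiy (2024) uses VC dimension for one-layer transformers, where information flows one way. Abelson (1980) treats interactive real messages, but by differentiating in continuous inputs. Our inputs are discrete, and the interaction lasts polynomially many rounds.

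Replacing comparisons by rational functions is an established method (Paturi & Saks, 1994; Beigel et al., 1995; Telgarsky, 2017). Sign-rank has been applied to ReLU circuits with restricted bottom weights (Mukherjee & Basu, 2017). In our setting the resulting degree is exponential in $T$ and far exceeds the number of input bits. It remains useful because it is a degree in only $O(dT)$ message variables. The identity in Lemma 1 is the triangular case of the Lagrange inversion formula of Good (1960).

Our connectivity algorithm follows the local-then-global plan of Garay et al. (1998). It uses ruling sets (Awerbuch et al., 1989), bit-by-bit clustering (Rozhoň & Ghaffari, 2020; Rozhoň et al., 2022), and hooking with pointer doubling (Hirschberg et al., 1979). The gain over $\sqrt n$ rounds comes from Lemma 6.

## 3 A SIGN-RANK LOWER BOUND FOR EXACT ARITHMETIC

Two parties, Alice and Bob, hold inputs $x$ and $y$. Give variables $u_1,\dots,u_L$ positive integer weights $\omega_1,\dots,\omega_L$. The monomial $u^e$ has *weighted degree* $\sum_i\omega_ie_i$, and $[u^e]g$ denotes its coefficient in $g$.

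**Lemma 1** (Polynomial transcripts have low rank)**.** *Partition $\{1,\dots,L\}$ into $I_A$ and $I_B$. Let $f_i\in\mathbb R[u_1,\dots,u_{i-1}]$ have weighted degree at most $\omega_i$. Its coefficients are arbitrary functions of $x$ if $i\in I_A$, and of $y$ if $i\in I_B$. Define the transcript $m=m(x,y)$ by $m_i=f_i(m_1,\dots,m_{i-1})$. If $g$ has weighted degree at most $D$ and coefficients depending only on $x$, then the matrix $(g(m(x,y)))_{x,y}$ has rank at most $(D+1)^{2L}$.*

*Proof.* We first show by induction on $L$ that
$$g(m)=\sum_{e\in\{0,\dots,D\}^L}[u^e]\Big(g\prod_{i=1}^L f_i^{e_i}\Big).\tag{1}$$
The case $L=0$ is trivial. For $L\ge1$, put $g'=g(u_1,\dots,u_{L-1},f_L)$. This substitution does not increase the weighted degree. Since $f_L$ does not involve $u_L$,
$$g'=\sum_{e_L=0}^D[u_L^{e_L}]\big(gf_L^{e_L}\big).$$
Apply the induction hypothesis to $g'$. The other $f_i$ do not involve $u_L$ either, so their powers can be moved inside the extraction $[u_L^{e_L}]$. This proves (1).

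The term of (1) indexed by $e$ equals
$$\sum_{0\le a\le e}[u^a]\Big(g\prod_{i\in I_A}f_i^{e_i}\Big)\cdot[u^{e-a}]\Big(\prod_{i\in I_B}f_i^{e_i}\Big).$$
Each summand is a function of $x$ times a function of $y$, and there are at most $(D+1)^{2L}$ pairs $(a,e)$. □

**Lemma 2** (Rational replacement)**.** *Suppose a network has range $b$ on a set of $n$-vertex inputs. There is a network with the same width and number of rounds, cell depth at most $3\lambda$, and fan-in at most $S$, with the following properties.*

1. *Its gates are affine maps, products, reciprocals, and one rational function $\rho$ of degree $(nSTb)^{O(1)}$ without real poles.*
2. *On the given inputs it never divides by zero, and each answer differs from the original answer by less than $2^{-b-1}$.*

*Proof.* Replace every threshold by $\mathrm{ReLU}(2^bz)-\mathrm{ReLU}(2^bz-1)$. This is exact on the given inputs. The cell depth is now at most $3\lambda$, and all weights and values have magnitude at most $B=2^{2b+1}$. Counting aggregation as a level, a run has at most $\Lambda=(3\lambda+1)T$ levels. Put
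$$\Gamma=4nSB^2,\qquad \varepsilon=\frac{1}{2B\,\Gamma^{\Lambda}}.$$
Rescale (N) and use $\mathrm{ReLU}(z)=(z+|z|)/2$. This gives a function $\rho$ without real poles that is within $\varepsilon$ of ReLU on $[-2B,2B]$. Its degree is $O(\log^2(B/\varepsilon))=(nSTb)^{O(1)}$. Replace every ReLU by $\rho$.

We claim that all errors through level $j\le\Lambda$ are at most $\eta_j=\varepsilon\Gamma^j$. Note that $\eta_j\le1/(2B)$. Assume the claim for $j$. At the next level, the error is at most $n\eta_j$ for an aggregate, $SB\eta_j$ for an affine gate, $3B\eta_j$ for a product, and $\eta_j+\varepsilon$ for a former ReLU. The original input of a reciprocal has magnitude at least $1/B$. Its new input therefore has magnitude at least $1/(2B)$, and the output error is at most $2B^2\eta_j$.

Each of these bounds is at most $\Gamma\eta_j$, which proves the claim. The final error is at most $1/(2B)<2^{-b-1}$. □

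Let $(G_{x,y})$ be a family of graphs on one vertex set $V=V_A\sqcup V_B$, with both parts nonempty and with fixed initial states. Call the family *$T$-separated* if the subgraph induced by the radius-$T$ ball around each vertex of $V_A$ depends only on $x$, and that around each vertex of $V_B$ depends only on $y$. Fix $v_0\in V_A$. The *answer matrix* of a network has entry $+1$ at $(x,y)$ if the answer at $v_0$ in $G_{x,y}$ is positive, and $-1$ otherwise.

**Theorem 1** (Sign-rank rate)**.** *If a $T$-round network has range $b$ on a $T$-separated family, then its answer matrix $A$ satisfies*
$$\log_2\operatorname{sr}(A)=O\big(\lambda\,d\,T^2\log(nSTb)\big).$$
*The implied constant is absolute.*

*Proof.* Work with the network from Lemma 2. We represent its values by *fractions*, meaning pairs $(P,Q)$ of polynomials combined by the usual rules without cancellation. The degree of a fraction is the larger weighted degree of its two entries.

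An affine combination of $j$ fractions multiplies the largest degree by at most $j$. A product at most doubles it, a reciprocal preserves it, and $\rho$ multiplies it by at most $\deg\rho$. So every gate or sum multiplies it by at most $\mu=\max\{n,S,\deg\rho\}$. Put $\delta=\mu^{3\lambda+2}$.

In round $t$, each coordinate of the global sum consists of Alice's share, summed over $V_A$, and Bob's share, summed over $V_B$. Introduce one variable for the numerator and one for the denominator of each share, and give these variables weight $\mu\delta^{t-1}$. There are $L=4dT$ variables, ordered by round.

By induction on $t$, Alice constructs fractions of degree at most $\delta^t$ for the coordinates of $h_v^t$, for every $v$ within distance $T-t$ of $V_A$. These involve only variables of rounds at most $t$, and their coefficients depend only on $x$. Bob does the same around $V_B$. For $t=0$ the fractions are constants. Round $t$ has two steps.

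1. Each party adds the round-$(t-1)$ fractions over its own side. The results have degree at most $\mu\delta^{t-1}$. Their numerators and denominators are the polynomials $f_i$ for that party's round-$t$ variables.
2. Each party writes every global sum as $u_1/u_2+u_3/u_4$ in the four corresponding variables. This fraction has degree at most $\mu^2\delta^{t-1}$. The party then forms the required neighbor sums, which it can do by $T$-separation, and applies the cell. The degree is at most $\mu^{3\lambda}\mu^2\delta^{t-1}=\delta^t$.

Evaluate the variables at the transcript $m(x,y)$. By induction over the gates, every fraction then has a nonzero denominator and equals the value that it represents. This uses that $\rho$ has no real pole and that no reciprocal receives zero.

Let $(P,Q)$ be Alice's fraction for the answer at $v_0$, and set $g=(P-2^{-b-1}Q)Q$. By Lemma 2, $g(m(x,y))$ is nonzero and has sign $A_{x,y}$. Its weighted degree is at most $2\delta^T$. Lemma 1 gives
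$$\log_2\operatorname{sr}(A)\le 8dT\log_2(2\delta^T+1)=O(\lambda dT^2\log\mu).\qquad\square$$

The bound contains only $\log b$. It therefore tolerates doubly exponential magnitudes, which are enough to replace any choice of real weights.

**Lemma 3** (Range normalization)**.** *Suppose the weights of a network take at most $p\ge1$ distinct real values. For any finite set of $n$-vertex inputs, the weights can be changed so that the same answers are positive and the network has range $b$ on these inputs, where*
$$\log_2 b=O(p\lambda T\log(nS)).$$

*Proof.* Treat the weights as variables $\theta_1,\dots,\theta_p$. For every input, vertex, and round, record which ReLU inputs, threshold inputs, and answers are positive in the original run. With these branches fixed, every value is a fraction $(P,Q)$ over $\mathbb Z[\theta]$.

Define the height of a polynomial as $1+\deg+\log_2(1+\|\cdot\|_1)$, where $\|\cdot\|_1$ sums the absolute coefficients. Initial heights are $O(\log n)$, and one level multiplies the largest height by $O(nS)$. Hence all heights are at most $H=(nS)^{O(\lambda T)}$.

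Add a variable $\gamma$ and impose the following inequalities:

- $\gamma\ge n$, and $\theta_i^2\le\gamma^2$ for all $i$;
- $\gamma Q^2\ge1$ and $P^2\le\gamma^2Q^2$ for every value $(P,Q)$;
- $\gamma PQ\ge Q^2$ for every quantity recorded as positive;
- $PQ\le0$ for every quantity recorded as nonpositive.

The original weights satisfy this system when $\gamma$ is large. By (BR), it has a solution with $\log_2\gamma\le H^{O(p)}$. By induction over the gates, this solution reproduces all recorded branches and never divides by zero. The inequalities say that it has range $\lceil\log_2\gamma\rceil$. □

We now embed inner product in the four tasks.

**Lemma 4** (One cycle or two)**.** *Let $T\le n/30$. For each of $\mathrm{Conn}$, $\mathrm{Bip}$, and $\mathrm{Acyc}$, there is a $T$-separated family of $n$-vertex graphs indexed by $x,y\in\{0,1\}^K$, with $K=\Omega(n/T)$, such that $G_{x,y}$ is a yes-instance exactly when $\langle x,y\rangle$ is odd.*

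*Proof.* Let $K$ be the largest odd integer not exceeding $n/(8T+10)$. Then $K\ge3$. For each $i\in\mathbb Z_K$, take two junction vertices $g_i,g_i'$ and four paths, called wires, with $2T+2$ vertices each. Use all remaining vertices to lengthen one wire.

Within gadget $i$, wire $j$ has ends $\alpha_j$ and $\beta_j$. The $T+1$ vertices of each wire nearest to its end $\beta_j$ belong to $V_B$. All other vertices belong to $V_A$. Add the following edges.

| Bit | Edges in gadget $i$ |
|---|---|
| $y_i=0$ | $\beta_1\beta_3,\ \beta_2\beta_4$ |
| $y_i=1$ | $\beta_1\beta_4,\ \beta_2\beta_3$ |
| $x_i=0$ | $g_i\alpha_1,\ \alpha_3\alpha_4,\ \alpha_2g_{i+1},\ g_i'g_{i+1}'$ |
| $x_i=1$ | $g_i\alpha_1,\ g_i'\alpha_2,\ \alpha_3g_{i+1},\ \alpha_4g_{i+1}'$ |

No radius-$T$ ball around a vertex of $V_A$ contains an end $\beta_j$. No such ball around a vertex of $V_B$ contains an end $\alpha_j$ or a junction. So the family is $T$-separated.

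Gadget $i$ consists of two disjoint paths from $\{g_i,g_i'\}$ to $\{g_{i+1},g_{i+1}'\}$ that together cover its wires. If $x_i=0$, the path from $g_i$ traverses all four wires and ends at $g_{i+1}$, for either value of $y_i$. If $x_i=1$, it ends at $g_{i+1}$ when $y_i=0$ and at $g_{i+1}'$ when $y_i=1$. Thus the paths swap exactly when $x_iy_i=1$. The graph is one cycle if $\langle x,y\rangle$ is odd and two cycles otherwise. This handles $\mathrm{Conn}$.

For $\mathrm{Acyc}$, delete the two edges at $g_0$. For $\mathrm{Bip}$, first let $n$ be even. Every wire then has an even number of vertices. A single cycle has even length $n$. Each of two cycles consists of $K$ junctions and some whole wires, so it has odd length. For odd $n$, use order $n-1$ and add an isolated vertex. □

**Lemma 5** (Color parity)**.** *For $K=\lfloor(n-5)/9\rfloor$, there is a family of $n$-vertex graphs indexed by $x,y\in\{0,1\}^K$, $T$-separated for every $T$, in which $G_{x,y}$ has $4K+2-\langle x,y\rangle$ distinct degrees.*

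*Proof.* Alice's component has a clique on $3K+2$ ordered vertices and $K$ further vertices. The $i$th further vertex is joined to the first $3i$ clique vertices if $x_i=1$, and to the first $3i-1$ otherwise. Bob's component has a clique on $n-5K-2\ge4K+3$ vertices. His $i$th further vertex is joined to the first $3i$ clique vertices if $y_i=1$, and to the first $3i-2$ otherwise.

The $2K$ further vertices have $2K-\langle x,y\rangle$ distinct degrees, all at most $3K$. Alice's clique realizes exactly the degrees $3K+1,\dots,4K+1$. Bob's clique realizes $K+1$ consecutive degrees, all at least $4K+2$. □

**Theorem 2** (Decision lower bounds)**.** *Put $\kappa=1$ for $\mathrm{Colors}$ and $\kappa=2$ for $\mathrm{Conn}$, $\mathrm{Bip}$, and $\mathrm{Acyc}$. Suppose a network decides the task on all $n$-vertex inputs.*

1. *If it has range $b$, then $\lambda\,d\,T^{\kappa+1}\log(nSb)=\Omega(n)$.*
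2. *If it has precision $b$, then $d\,T^{\kappa}b=\Omega(n)$.*
3. *If its weights take at most $p$ distinct real values, then $\lambda^2p\,d\,T^{\kappa+2}\log(nS)=\Omega(n)$, with no assumption on range, precision, or margin.*

*In particular, a fixed cell with a fixed readout and arbitrary real weights needs $T=\Omega((n/\log n)^{1/(\kappa+2)})$. Every network that decides the task satisfies $\max\{S,T\}=n^{\Omega(1)}$.*

*Proof.* All claims are trivial if $T>n/30$. Otherwise Lemma 4 or 5 gives a $T$-separated family with answer matrix $-(-1)^{\langle x,y\rangle}$ and $K=\Omega(n/T^{\kappa-1})$. Part 1 follows from (F) and Theorem 1. For part 3, apply Lemma 3 first. The last claim follows from part 3, since $d,\lambda\le S$ and $p\le ST$.

Part 2 is the usual bit-counting argument. The parties simulate the original network around their own sides and send their shares of the global sums in binary. This takes $O(dTb)$ bits. The answer matrix has rank $2^K$, so a deterministic protocol needs $\Omega(K)$ bits. □

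The bounds do not depend on the graphs having large diameter.

**Corollary 1** (Diameter two)**.** *The bounds of Theorem 2 with $\kappa=2$ also hold for deciding 2-connectivity or 3-colorability on graphs of diameter at most two.*

*Proof.* Add a universal vertex to the graphs of Lemma 4. The new graph is 2-connected exactly when the old one is connected, and 3-colorable exactly when the old one is bipartite. A network on the new graph can be run on the old graph if every vertex keeps a copy of the universal vertex's state and updates it from the global sum. This changes width, cell depth, cell size, range, precision, and the number of distinct weights by constant factors. The proof of Theorem 2 applies to the resulting network. □

## 4 A RELU CELL THAT MEETS THE BOUNDS

Let $\ell=\lceil\log_2(n+1)\rceil$, and let $w\le n$ be a power of two. Appendix A compiles any fixed program of the following kind into one ReLU cell with dyadic weights, constant depth, and width and size $O(w)$. Each vertex has $w$ *channel* registers and a constant number of other registers, all with values in $[0,1]$. In $\ell^{O(1)}$ recurrences it can do any of the following:

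- perform elementary arithmetic on a constant number of $O(\ell)$-bit words, including its inputs;
- halve or double a register, or subtract $a2^{-\ell}$ from it for a stored word $a$;
- recover the integer $a$ from a register holding $(a+\eta)2^{-\ell}$, where $0\le a<2^\ell$ and $0\le\eta\le\frac12$;
- write to a channel of its choice, or copy the neighbor and global sums of a channel of its choice.

Vertices can also wait at a global barrier. We place one before each communication step.

In a *lookup* with $M$ keys, every vertex has at most one write key and one read key in $\{0,\dots,M-1\}$. It must learn how many vertices wrote its read key, and how many of its neighbors did.

**Lemma 6** (Pipelined lookup)**.** *For $M=O(n)$ and $1\le s\le n$, a lookup can be performed without identifiers in $\tilde O(s+M/(ws))$ recurrences at precision $O(s\ell)$.*

*Proof.* Write each key as $(tw+j)s+i$ with $0\le j<w$ and $0\le i<s$. We call $t$ its time, $j$ its channel, and $i$ its position.

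First, every writer prepares the number $2^{-\ell-i(\ell+1)}$ by $O(s\ell)$ halvings.

Next, the vertices step through the $\lceil M/(ws)\rceil$ times. A writer puts its number on channel $j$ at time $t$, and otherwise keeps its channels at zero. A reader copies the two sums for the time and channel of its read key. Each copied sum has the form
$$z=2^{-\ell}\sum_{i=0}^{s-1}a_i2^{-i(\ell+1)},$$
where $a_i$ counts the relevant writers in position $i$. Since $\sum_ia_i\le n<2^\ell$, we have $z=(a_0+\eta)2^{-\ell}<1$ with $0\le\eta<\frac12$.

Finally, all readers decode in parallel. A reader recovers $a_0$ and replaces $z$ by $2^{\ell+1}(z-a_02^{-\ell})$, which moves $a_1,a_2,\dots$ forward by one position. At most $s$ repetitions reach the required count. □

A lookup with $M=s=1$ is a *poll* and costs $\tilde O(1)$. Given sets $Z\subseteq U$, a *flood* of $D$ polls tells each vertex of $U$ its distance from $Z$ in $G[U]$, truncated at $D$.

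**Lemma 7** (Table operations)**.** *Let $M=O(n)$ be a power of two, and let some vertices hold keys below $M$. Each of the following takes $\ell^{O(1)}$ lookups with at most $2M$ keys.*

1. *If all holders of a key store the same $O(\ell)$-bit value, each vertex can read the value of a key of its choice. An unused key gives zero.*
2. *If each holder stores an $O(\ell)$-bit value, it can learn the least value stored under its key.*
3. *Each holder can learn the number of distinct keys and the rank of its own key among them.*
4. *Each holder can learn the least key held by a neighbor that differs from its own, if there is one.*
5. *Labels of $O(\ell)$ bits that take at most $M$ distinct values can be renamed injectively into $\{0,\dots,M-1\}$.*

*Proof.* For (1), use one lookup per bit. A holder writes its key when that bit is one.

For (2), find the minimum starting from its leading bit. A holder writes its key if its value extends the prefix found so far by a zero. All holders read their own keys.

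For (3), proceed through dyadic intervals of increasing length. A holder maintains the number of used keys in its interval and how many of them precede its own. It reads the first quantity for the sibling interval by (1), using interval indices as keys, and updates both.

For (4), a holder first counts the neighbors that share its key. It then performs a binary search. In step $j$ every holder writes its $j$-bit prefix, and a searcher reads the neighbor count of its candidate prefix. It subtracts the first count when its own key extends that prefix.

For (5), start with name zero and process the label one bit at a time. Replace the name by the rank of $2\cdot\text{name}+\text{bit}$, computed by (3). Names then correspond to distinct prefixes, so they stay below $M$. □

A sum cannot directly forward the label of one neighbor when several neighbors send different labels. The next lemma avoids this by separating the clusters before any label is sent.

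**Lemma 8** (Leader labels)**.** *Given identifiers and $1\le r\le n$, $\tilde O(r)$ polls suffice to choose leaders at pairwise distance greater than $2r$ and to label every vertex with the identifier of a leader in its component. Each leader is labeled by its own identifier.*

*Proof.* Start with all vertices as candidates. For $j=1,\dots,\ell$, flood from the candidates whose $j$th identifier bit is zero. Remove each candidate with $j$th bit one that lies within distance $2r$ of them. The survivors are the leaders. Any two differ in some bit, so their distance exceeds $2r$. Each step increases a vertex's distance from the candidate set by at most $2r$. Hence every vertex is within $2r\ell$ of a leader.

Leaders label themselves. We describe a pass that labels at least half of the unlabeled vertices, so that $\ell$ passes suffice. Start with $U=V$ and with $Z$ equal to the set of leaders. Put $D_j=2r\ell+4\ell j$. The pass has $\ell$ stages and maintains two invariants after stage $j$:

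- every vertex of $U$ is within distance $D_j$ of $Z$ in $G[U]$;
- members of $Z$ in the same component of $G[U]$ agree in their first $j$ bits.

In stage $j$, split $Z$ into $Z_0$ and $Z_1$ by the $j$th bit. Let $q_i(v)$ be the distance from $v$ to $Z_i$ in $G[U]$, truncated at $D_j$, and put $\varphi=q_0-q_1$. The $2\ell$ layers
$$\{v\in U:\varphi(v)\in\{t,t+1\}\},\qquad t=0,2,\dots,4\ell-2,$$
are disjoint. Use polls to find the first layer with the fewest unlabeled vertices, and delete it from $U$. What remains is $U_0=\{\varphi<t\}$ and $U_1=\{\varphi>t+1\}$. Replace $Z$ by $(Z_0\cap U_0)\cup(Z_1\cap U_1)$.

Along an edge $\varphi$ changes by at most two, so no edge joins $U_0$ to $U_1$. This gives the second invariant.

For the first, recall that $\min\{q_0,q_1\}\le D_{j-1}$. If $v\in U_0$, then $q_0(v)\le D_{j-1}+t<D_j$. Along a shortest path from $v$ to $Z_0$, each step lowers $q_0$ by one and lowers $q_1$ by at most one. So $\varphi$ does not increase, and the path stays in $U_0$. If $v\in U_1$, then $q_1(v)\le D_{j-1}$, and by the symmetric argument a shortest path to $Z_1$ stays in $U_1$.

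After stage $\ell$, each component of $G[U]$ contains exactly one member of $Z$. Its identifier is spread by one flood per bit, and the unlabeled vertices of $U$ adopt it. Each stage deleted at most a $1/(2\ell)$ fraction of the unlabeled vertices, so at least half of them receive a label. All passes together use $O(\ell^2)$ floods of length $O(r\ell+\ell^2)$ and $O(\ell^3)$ further polls. □

**Theorem 3** (ReLU upper bounds)**.** *There is an absolute constant $c_0$ with the following property. For each task and each power of two $w$, one constant-depth ReLU cell with dyadic weights and with width and size $O(w)$ decides the task at precision $b$, for all sufficiently large $n\ge w$ and all $b\ge c_0\log_2n$. It receives $n$ and $\min\{b,n\}$ as inputs. The number of recurrences is*

1. $\tilde O\big((n/w)^{1/2}+n/(wb)\big)$ *for $\mathrm{Colors}$, without identifiers;*
2. $\tilde O\big((n/w)^{1/3}+(n/(wb))^{1/2}\big)$ *for $\mathrm{Conn}$, $\mathrm{Bip}$, and $\mathrm{Acyc}$, with identifiers.*

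*Proof.* We may assume $b\le n$, because the second terms are at most one when $b\ge n$. Lemma 6 stays within precision $b$ for all $s$ up to some $s_{\max}=\Theta(b/\ell)$, and $s_{\max}\ge1$ if $c_0$ is large.

For part 1, one poll gives each vertex its degree. Lemma 7(3) then counts the distinct degrees in $\tilde O(s+n/(ws))$ recurrences. Take $s=\min\{\lceil\sqrt{n/w}\rceil,s_{\max}\}$.

For part 2, we compute the number of components. Apply Lemma 8 with a radius $r$ chosen below. Call a vertex *active* if some neighbor has a different label. This is detected by $2\ell$ polls. Let $H$ be the graph on the labels of active vertices, in which two distinct labels are adjacent if they occur on adjacent vertices.

Every label is confined to one component of $G$. Hence the components of $H$ correspond to the components of $G$ with at least two leaders, and
$$\#\mathrm{components}(G)=\#\mathrm{leaders}-|V(H)|+\#\mathrm{components}(H).\tag{2}$$
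Each leader in $V(H)$ shares its component with another leader at distance greater than $2r$. Its radius-$r$ ball therefore has more than $r$ vertices, and these balls are disjoint. So $|V(H)|\le n/r$. By Lemma 7(5), the active vertices can rename their labels to keys below a power of two $M=O(n/r)$.

Call the active vertices with a common key a class. Repeat the following step $\ell$ times.

- By Lemma 7(4) and 7(2), each class $c$ finds the least key $\pi(c)$ of an adjacent class. It sets $\pi(c)=c$ if there is none.
- Since $\pi(\pi(c))\le c$, every cycle of $\pi$ has length at most two. In each 2-cycle, the smaller class resets its pointer to itself.
- The classes perform $\ell$ doublings $\pi\leftarrow\pi\circ\pi$ and adopt $\pi(c)$ as their new key.

The last two operations use Lemma 7(1). Each class that has an adjacent class merges with at least one other class, so the number of such classes at least halves. At the end, the classes are the components of $H$. Lemma 7(3) and polls now give every vertex the three terms of (2).

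This uses $\tilde O(r)$ polls and $\ell^{O(1)}$ lookups, for a total of
$$\tilde O\Big(r+s+\frac{n}{rws}\Big)$$
recurrences. Choose $r=\Theta\big((n/w)^{1/3}+(n/(wb))^{1/2}\big)$ and $s=\min\{r,s_{\max}\}$. If $s=r$, the last term is $O(r)$. Otherwise it is $O(\ell n/(rwb))=O(\ell r)$.

The component count decides $\mathrm{Conn}$. A graph is acyclic exactly when its number of edges plus its number of components equals $n$, and polls on the bits of the degrees give the number of edges. A graph is bipartite exactly when its bipartite double cover has twice as many components. Each vertex can run the algorithm for both of its lifts, because a lookup on the cover amounts to a constant number of lookups on $G$. □

For a fixed constant $c$, let $\mathrm{RecComp}_{d,b}(\Pi)$ be the least number of rounds that decides $\Pi$ on all $n$-vertex inputs with width at most $d$, precision $b$, cell depth at most $c$, and cell size at most $n^c$. All five gate types are allowed.

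**Corollary 2** (Depth–width–precision tradeoff)**.** *There is an absolute constant $c_1$ such that, for every fixed $c\ge c_1$, all $c_1\le d\le n$, and all $c_1\log_2n\le b\le n^c$,*
$$\mathrm{RecComp}_{d,b}(\Pi)=\tilde\Theta\left(\Big(\frac nd\Big)^{1/3}+\Big(\frac n{db}\Big)^{1/2}\right)\quad\text{for }\Pi\in\{\mathrm{Conn},\mathrm{Bip},\mathrm{Acyc}\},$$
$$\mathrm{RecComp}_{d,b}(\mathrm{Colors})=\tilde\Theta\left(\Big(\frac nd\Big)^{1/2}+\frac n{db}\right).$$
*The upper bounds are attained by recurrent ReLU cells that depend only on the task and on $d$.*

*Proof.* Parts 1 and 2 of Theorem 2 give the two terms of each lower bound. Theorem 3 with $w=\Theta(d)$ gives the upper bounds. □

## 5 IMPLICATIONS AND LIMITATIONS

A complete representation can be much cheaper than a simple function of it. The encoder of Anonymous (2027) determines the degree multiset in $O(\log n)$ recurrences. By Theorem 2, no fixed cell over our gates can obtain the parity of the number of distinct degrees in $n^{o(1)}$ further recurrences, even with infinite precision.

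Exact arithmetic does change the cost of connectivity. At constant width, the exponent falls from $1/2$ to $1/3$ as the precision grows from $\log n$ to $n^{1/3}$. It then stays at $1/3$ for every $b\le2^{n^{o(1)}}$, because Theorem 2(1) depends only on $\log b$.

Multiplication can still speed up other decisions. Hatami et al. (2020) show that the sign of $z-x_1y_1-x_2y_2$, for $O(K)$-bit integers split between two parties, needs $\Omega(K)$ bits of randomized communication. Present the input bits as edges of a matching, with $K=\Theta(n)$. Each vertex can obtain its power of two by repeated squaring, so a cell with products assembles the five integers by global sums and finds the sign in polylogarithmically many rounds. Theorem 1 would therefore be false with randomized communication complexity in place of log sign-rank. In particular, it cannot be proved by rounding or fingerprinting the messages.

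**Open gaps.** At unlimited precision, the exponent for a fixed cell lies between $1/4$ and $1/3$ for connectivity, and between $1/3$ and $1/2$ for color parity. The loss is the factor $T$ in Lemma 3. A similar extra factor of depth appears in VC-dimension upper bounds for piecewise-polynomial networks (Bartlett et al., 2019). Our argument does not cover bounded-error randomized networks, floor gates, or full softmax attention. It also gives no polynomial bound for set disjointness, whose sign-rank is small. The upper bounds use a global sum, and we make no claim that they can be learned.

## 6 CONCLUSION

For deterministic GNNs with a global sum, constant-depth polynomial-size cells, and polynomial precision, we determined the round complexity of connectivity, bipartiteness, acyclicity, and one-round color parity up to polylogarithmic factors. On these tasks a coordinate supplies about $\min\{b,T\}$ usable bits, and ReLU cells already achieve this rate. Multiplication shortens the time to write a complete color code exponentially, but it does not lower the exponents of these decisions.

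## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A THE RELU REGISTER MACHINE

The stack encoding below is due to Siegelmann & Sontag (1995). Anonymous (2027, Appendix C) uses a similar finite controller.

### A.1 One step as one recurrence

Let $\operatorname{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. A vertex has a finite control, stored in one-hot flags $e_q$, and registers in $[0,1]$. In control state $q$, register $z$ is replaced by $\operatorname{clip}(\psi_{q,z})$. Here $\psi_{q,z}$ is a dyadic affine form in the vertex's coordinates and their neighbor and global sums. The cell computes
$$z^+=\sum_q\mathrm{ReLU}\big(\operatorname{clip}(\psi_{q,z})+e_q-1\big).$$
The next control state may depend on one register $z$ that is Boolean in state $q$. The new flags are sums of terms $\mathrm{ReLU}(e_q+z-1)$ and $\mathrm{ReLU}(e_q-z)$.

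This is a ReLU cell of constant depth. All coefficients used below have $O(\log(2w))$ bits. So if the state coordinates are multiples of $2^{-j}$, every value has precision $j+O(\log n)$, including the candidates of inactive control states. A final control state holds the answer fixed.

### A.2 Words and digits

Store a bit string $\sigma_1\cdots\sigma_m$ as $z=\sum_i(2\sigma_i+1)4^{-i}$. Its top bit is $\operatorname{clip}(4z-2)$, and $\operatorname{clip}(4z)$ indicates whether it is nonempty. Pushing $\sigma$ gives $(z+2\sigma+1)/4$, and popping $\sigma$ gives $4z-2\sigma-1$. Two stacks form a Turing tape. Schoolbook arithmetic on $O(\ell)$-bit words therefore takes $\ell^{O(1)}$ steps at precision $O(\ell)$.

A stored $\ell$-bit word $a$ is turned into $a2^{-\ell}$ by applying $z\leftarrow(z+\sigma)/2$ to its bits, least significant first.

Conversely, suppose $z=(a+\eta)2^{-\ell}$ with $0\le\eta\le\frac12$, and let $t$ be an integer. The number $\operatorname{clip}(z-(t-\frac12)2^{-\ell})$ is zero if $a<t$ and at least $2^{-\ell-1}$ if $a\ge t$. After $\ell+1$ clipped doublings it is Boolean. Binary search over $t$ recovers $a$.

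### A.3 Channels and barriers

To select channel $j$, load $z=j/w$. For each $j'<w$, the indicator of $j'=j$ is
$$\chi_{j'}=\operatorname{clip}(wz-j'+1)-\operatorname{clip}(wz-j').$$
A value $a\in[0,1]$ is written by setting channel $j'$ to $\operatorname{clip}(a+\chi_{j'}-1)$. If the incoming sums $a_{j'}$ lie in $[0,1]$, the selected one is $\sum_{j'}\operatorname{clip}(a_{j'}+\chi_{j'}-1)$. These operations use $O(w)$ registers and wires and a constant number of steps. The program obtains $w$ in binary by applying A.2 to the constant $1/(2w)$.

For a barrier, each vertex keeps a busy flag equal to one until it arrives. A waiting vertex reads the clipped global sum of these flags in every step. All vertices see the first zero in the same step and leave together.

### A.4 Reading the inputs

Each integer input $a\le n$ starts in an unclipped coordinate with update $a\leftarrow\mathrm{ReLU}(a/2-f)$, where the flag $f$ is initially zero. While $f=0$, a clock stack gains one symbol per step.

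At a step $j$, the machine copies the clock and the clipped inputs into registers. The number $1-\operatorname{clip}(n2^{-j})$ is zero if $n\ge2^j$ and at least $2^{-j}$ otherwise. Thus $j$ clipped doublings test whether $n<2^j$. If the test fails, the machine repeats it at the current step, which is $O(j+1)$. It first succeeds for some $j=O(\log n)$.

The machine then sets $f=1$, which clears the unclipped coordinates permanently. It recovers each input from its copy $a2^{-j}$ by A.2, with $j$ in place of $\ell$. This takes $\ell^{O(1)}$ recurrences at precision $O(\ell)$.
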